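# Auditing the Crowd: How Many Actions Must a Monitor Read?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the monitoring problem of Inovan and Telatar, a better-informed cheater hides among $N\approx e^{nK}$ players who each take $n$ actions. A monitor that reads all $nN$ actions holds the cheater's normalized reward to a single-letter value $F$. We ask how far the number of reads can be reduced. For finite alphabets and nonnegative rewards, under two non-degeneracy conditions, $O(N)$ adaptive reads already give the limit $F$. Under the same conditions we find the exact trade-off between reads and reward when only $k$ rounds of reading are allowed. Our main result treats unlimited rounds in the coin guessing game, when the monitor's channel is noiseless or obeys an explicit noise bound. With $bN$ reads, the minimax reward tends to $\max\{F,\max_r r(1-bL(r))\}$, where $r$ is the cheater's accuracy and $L$ is Lorden's L-number. The matching monitor rests on a convexity theorem for the probability that a Bernoulli walk stays above a line of arbitrary slope.**

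***Index Terms*—Monitoring Problem, Query Complexity, Minimax Reward, Sequential Testing, Ballot Theorem.**

## I. Monitoring with an Audit Budget

Consider the product regime of [1], with finite alphabets. The state $\underline X=(X_1,\dots,X_n)$ is i.i.d. with law $V_X$. There are $N=\lfloor e^{nK}\rfloor+1$ players, where $K>0$, and a uniformly chosen player $H$ is the cheater. The players observe the state through independent memoryless channels.

All regular players have the same channel and use the same fixed letter-by-letter policy. The cheater has its own channel, and may apply any randomized map to its whole observation $\underline Z[H]$ to obtain its actions $\underline Y[H]$. The actions of each player $i$ pass through a memoryless channel $V_{\tilde Y|Y}$ to form a *record* $\underline{\tilde Y}[i]$. The monitor knows $\underline X$ and accuses one player $\hat H$. Unless accused, the cheater collects $R(\underline X,\underline Y[H])=\sum_t R(X_t,Y_t[H])$.

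Let $P_x$ be the law of a regular player's record entry in state $x$. A memoryless cheating policy $\pi(y|z)$ induces a corresponding law $Q_{\pi,x}$ and a mean reward $r(\pi)$ per letter. Put

$$d_x(\pi)=D(Q_{\pi,x}\|P_x),\qquad D(\pi)=\sum_x V_X(x)d_x(\pi),$$

$$r^*=\max_\pi r(\pi),\qquad F=\max\{r(\pi):D(\pi)\le K\}.$$

Theorem 1 of [1] identifies $F$ as the asymptotic normalized minimax reward when the monitor sees every record. We assume throughout that:

- **(A1)** $R\ge0$ and $r^*>0$.
- **(A2)** $V_X$ and every $P_x$ have full support.
- **(A3)** Some $\pi$ has $D(\pi)<K$.

Assumption (A3) holds whenever the cheater can imitate a regular player. Mixing policies shows that $F>0$.

We change one feature of the game: the monitor must ask for the entries it reads. An *audit* of $(i,t)$ reveals $\tilde Y_t[i]$. Audits take place after play, in rounds. Those of one round may depend on $\underline X$, on private randomness, and on the answers from earlier rounds.

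**Definition 1.** *The minimax reward with at most $T$ audits and at most $k$ rounds is*

$$W_n(T,k)=\min_{\text{monitors}}\ \max_{\text{policies}}\ \frac1n\,\mathbb E\big[\mathbb 1\{\hat H\ne H\}R(\underline X,\underline Y[H])\big].$$

*We write $k=\infty$ when the number of rounds is unrestricted.*

Logarithms are natural. Let $\ell_0=N$ and $\ell_{j+1}=\log\ell_j$, and let $\log^*N$ be the first $j$ with $\ell_j\le1$.

Our contributions are the following.

- A budget of order $N$ is sufficient to attain $F$, and it is necessary if $F<r^*$ (Theorem 1).
- In the coin guessing game of [1], under the noise bound (4), we find the limit of $W_n(bN,\infty)$ for every $b>0$ (Theorem 2). This gives the exact number of audits per player below which the value of [1] cannot be attained. The key step is Proposition 6.
- For every model satisfying (A1)–(A3) and every fixed $k$, we find the limit of $W_n(bN\ell_k,k)$ (Theorem 3). The result extends to slowly growing $k$.

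## II. Related Works

Our starting point is [1], whose monitor uses the empirical divergence statistic of Hoeffding [2].

The closest work on sampling cost concerns the search for an atypical sequence whose law is fixed in advance. Lai, Poor, Xin and Georgiadis [3] and Chandrasekaran and Karp [4] show, for an infinite supply of sequences, that one should abandon a sequence when its likelihood ratio falls below one. See also [5], [6]. The constant $L$ and its role in one-sided optimal stopping are due to Lorden [7]; see also [8]. Proposition 5 is a form of these known facts, which we prove for completeness.

For best-arm identification with constant gap and confidence, linear sample complexity is known from [9]. Agarwal, Agarwal, Assadi and Khanna [10] obtained the order $N\ell_k$ for $k$ rounds and the $\log^*N$ phenomenon. We borrow their elimination schedule.

Those results do not determine $W_n$. Here the atypical player chooses the law of its actions, which need not be i.i.d., and weighs reward against risk. One monitor must therefore be good against all levels of cheating at once. Strategic agents appear in audit games [11], [12] and in deviator identification [13], but those works do not treat this sampling problem.

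For slopes of the form $j/(j+1)$, Proposition 6 follows from the classical ballot theorem [14]. We are not aware of an earlier proof for arbitrary slopes.

## III. Linear Budget Case

We first associate a memoryless policy with each play of an arbitrary cheater. Let $\hat\pi$ be the empirical conditional law of $\underline Y[H]$ given $\underline Z[H]$. Let $n_x$ be the number of positions with $X_t=x$, and let $\hat Q_x$ be the type of the cheater's record on these positions.

Call a realization of $(H,\underline X,\underline Z[H],\underline Y[H],\underline{\tilde Y}[H])$ *typical* if

$$|n_x/n-V_X(x)|,\qquad \|\hat Q_x-Q_{\hat\pi,x}\|_1,\qquad |R(\underline X,\underline Y[H])/n-r(\hat\pi)|$$

are at most $n^{-1/4}$ for every $x$.

**Proposition 1.** *The realization is typical with probability $1-o(1)$, uniformly over all cheating policies.*

*Proof.* See Appendix A. □

To bound $W_n$ from above, it thus suffices to bound $r(\hat\pi)\Pr(\hat H\ne H)$ conditionally on a typical realization. All upper bound arguments use this conditioning, and their $o(1)$ terms are uniform in the realization. The regular records remain independent, each with law $\prod_tP_{X_t}$. A monitor that is about to exceed its budget stops and accuses arbitrarily.

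For $\mu\in[0,\infty)^{\mathcal X}$, write $|\mu|=\sum_x\mu_x$ and $\langle\mu,d(\pi)\rangle=\sum_x\mu_xd_x(\pi)$.

**Definition 2.** *The test $(\mu,\lambda,\eta)$ audits, for each $x$, a uniformly random set of $\nu_x=\min\{\lceil\mu_x\lambda\rceil,n_x\}$ positions with $X_t=x$. Let $E_x$ be the type of the answers. The player is flagged if $\sum_x\nu_xD(E_x\|P_x)\ge(1+\eta)\lambda$.*

**Proposition 2.** *Fix $\eta>0$ and $\mu$ with positive entries. There are $C,\lambda_0$ such that, for all large $n$ and all $\lambda\ge\lambda_0$:*

1. *A regular player is flagged with probability at most $e^{-(1+\eta/2)\lambda}$.*
2. *If $\langle\mu,d(\hat\pi)\rangle\ge1+2\eta$ and $\mu_x\lambda\le V_X(x)\ell_1/K$ for all $x$, the cheater is flagged with probability at least $1-C/\lambda$.*

*Proof.* See Appendix B. □

**Definition 3.** *The cascade of depth $h$ starts from a shortlist $\mathcal S$ of players. For $j=h,h-1,\dots,2$, it applies the test $(3V_X/K,\ell_j,1)$ to the remaining players and retains those flagged. It then reads the remaining records in full and accuses a player maximizing $\sum_xn_xD(E_x\|P_x)$. It takes $h$ rounds.*

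**Proposition 3.** *There are $C$ and $\lambda_0>1$ such that the following hold for large $n$ whenever $\ell_h\ge\lambda_0$, even if $\mathcal S$ depends on the records.*

1. *The first round uses at most $C\ell_h|\mathcal S|$ audits. The other rounds together use at most $CN\ell_h^{-1/2}$ audits in expectation.*
2. *For fixed $\delta>0$, if $r(\hat\pi)\ge F+\delta$, then $\Pr(H\in\mathcal S,\ \hat H\ne H)\le C/\ell_h+o(1)$.*

*Proof.* See Appendix C. □

Our lower bounds use memoryless policies and finite mixtures of them. By the law of large numbers, a memoryless $\pi$ earns $r(\pi)\Pr(\hat H\ne H)+o(1)$, uniformly over monitors.

Let $\Lambda_j$ be the sum of $\log(Q_{\pi,X_t}/P_{X_t})(\tilde Y_t[H])$ over the distinct entries of the cheater audited in the first $j$ rounds. Let $\kappa=\max_{x,\tilde y}\log(1/P_x(\tilde y))$.

**Proposition 4.** *Let $0<\eta<1$ and $\ell_k>0$. Against a memoryless policy, every monitor with $T$ audits and $k$ rounds satisfies*

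$$\Pr(\hat H=H)\le\Pr\big(\Lambda_1>(1-\eta)\ell_k\big)+\frac{\kappa T}{(1-\eta)N}\sum_{j=1}^{k-1}\ell_j^{-\eta}+N^{-\eta}.$$

*Proof.* See Appendix D. □

**Theorem 1.** *Assume (A1)–(A3).*

1. *For all sequences $T$ and $k$, $\liminf_nW_n(T,k)\ge F$.*
2. *There is $b<\infty$ such that $W_n(bN,\log^*N)\to F$.*
3. *If $T=o(N)$, then $W_n(T,\infty)\to r^*$.*

*Proof.* See Appendix E. □

A finite $b$ suffices because the monitor need not catch a greedy cheater almost surely. An escape probability of $F/r^*$ already makes greed unprofitable.

## IV. The Exact Value of the Coin Guessing Game

In the coin guessing game of [1], the states are fair bits and $R(x,y)=\mathbb 1\{x=y\}$. The cheater, the regular players and the monitor have binary symmetric channels with crossover probabilities $p_c$, $p_r$ and $p_m$. We assume $0<p_c<p_r\le\frac12$ and $0\le p_m<\frac12$. Regular players play their observations. Then (A1)–(A3) hold.

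Put $r_0=1-p_r$, and note that $r^*=1-p_c$. If a player has accuracy $r$, an entry of its record agrees with the state with probability

$$q(r)=p_m+(1-2p_m)r.$$

With $q_0=q(r_0)$ and $d_2$ the binary divergence, $F=\max\{r\le r^*:d_2(q(r)\|q_0)\le K\}$.

Under $\mathbb P_q$, let $S_m$ be the sum of $m$ independent Bernoulli$(q)$ variables. For $r_0<r\le r^*$, Lorden's L-number is

$$L(r)=\exp\Big(-\sum_{m\ge1}\frac1m\sum_{j=0}^m\min\big\{\mathbb P_{q_0}(S_m=j),\,\mathbb P_{q(r)}(S_m=j)\big\}\Big).\tag{1}$$

We set $L(r_0)=0$.

Our monitor dismisses a player once the count of agreements falls below a line. For a slope $s\in(0,1)$, the two ways of treating ties give the stopping times

$$\tau_s^-=\inf\{m\ge1:S_m<sm\},\qquad \tau_s^+=\inf\{m\ge1:S_m\le sm\}.$$

Let $g_s^\pm(q)=\mathbb P_q(\tau_s^\pm=\infty)$ and, for $s>q_0$, let $t_s^\pm=\mathbb E_{q_0}\tau_s^\pm$. The Sparre Andersen identity [15, §XII.7] gives

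$$g_s^-(q)=\exp\Big(-\sum_{m\ge1}\frac{\mathbb P_q(S_m<sm)}m\Big),\qquad t_s^-=\exp\Big(\sum_{m\ge1}\frac{\mathbb P_{q_0}(S_m\ge sm)}m\Big).\tag{2}$$

The same formulas hold for $g_s^+$ and $t_s^+$ with $<$ and $\ge$ replaced by $\le$ and $>$.

We have $g_s^\pm(q)=0$ for $q\le s$. By monotone and dominated convergence in (2), the pair $(g^-_{s'}(q),t^-_{s'})$ tends to $(g_s^-(q),t_s^-)$ as $s'\uparrow s$, and to $(g_s^+(q),t_s^+)$ as $s'\downarrow s$.

Let $\Gamma_m$ be the likelihood ratio of $m$ samples under $q=q(r)$ against $q_0$. Then

$$\log\Gamma_m=\theta\,(S_m-s(r)m),\qquad \theta=\log\frac{q(1-q_0)}{q_0(1-q)},\qquad s(r)=\frac1\theta\log\frac{1-q_0}{1-q}.$$

Here $s(r)$ is the slope of a chord of the strictly convex function $x\mapsto\log(1+e^x)$. It is therefore continuous and strictly increasing in $r$, and lies in $(q_0,q(r))$.

**Proposition 5.** *Fix $r\in(r_0,r^*]$ and let $q=q(r)$.*

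1. *There is a function $\varphi\ge0$ with $\varphi(1)=0$ and $\varphi(y)/y\to1$ as $y\to\infty$, such that $\mathbb E_{q_0}\varphi(y\Gamma_1)\le\varphi(y)+L(r)$ for all $y>0$.*
2. *For $s\in(q_0,1)$ we have $g_s^\pm(q)\le L(r)\,t_s^\pm$. Equality holds for both signs if $s=s(r)$.*
3. *We have*

$$\frac{1-q_0/q}{\log(q/q_0)}\,d_2(q\|q_0)\le L(r)\le d_2(q\|q_0).\tag{3}$$

*Proof.* See Appendix F. □

Part 1 will show that $bN$ audits catch a cheater of accuracy $r$ with probability at most $bL(r)+o(1)$, even if the monitor is told $r$. The difficulty is that the best slope depends on $r$, which the cheater chooses secretly. The next result overcomes this.

**Proposition 6.** *Let $0\le p<s<1$. For both signs, the function $q\mapsto(q-p)\,g_s^\pm(q)$ is convex on $(0,1)$. Moreover, $g_s^\pm(q)\ge(q-s)/(1-s)$.*

*Proof.* See Appendix G. □

*Remark:* The convexity is tight. For $s=j/(j+1)$, the ballot theorem shows that $q\,g_s^-(q)$ is linear on $[s,1)$.

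Since $r$ is proportional to $q(r)-p_m$, the cheater's payoff against any of these tests is concave in $r$. This yields a saddle point, provided the budget can be spent without testing anyone twice. The following noise bound guarantees that:

$$2q_0\ge1+p_m.\tag{4}$$

It always holds if $p_m=0$. For $p_r=0.2$, the value plotted in [1], it holds for $p_m\le3/11$.

**Proposition 7.** *Assume (4). Let $b>0$ and $v=\max_{r_0\le r\le r^*}r(1-bL(r))$. There are $s\in(q_0,1)$ and $\omega^\pm\ge0$ such that $\omega^++\omega^-\le1$, $\ \omega^+t_s^++\omega^-t_s^-=b$, and*

$$r\big(1-\omega^+g_s^+(q(r))-\omega^-g_s^-(q(r))\big)\le v\qquad\text{for all }0<r\le r^*.\tag{5}$$

*Proof.* See Appendix H. □

**Theorem 2.** *In the coin guessing game with (4), for all $K>0$ and $b>0$,*

$$\lim_{n\to\infty}W_n(bN,\infty)=\max\Big\{F,\ \max_{r_0\le r\le r^*}r\big(1-bL(r)\big)\Big\}.\tag{6}$$

*Without (4), the right side is still a lower bound on the limit inferior.*

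*Proof.* See Appendix I. □

The first term of (6) does not involve $b$, and the second does not involve $K$. The cheater can exploit a large crowd or a small budget, but gains nothing by combining the two.

**Corollary 1.** *Assume (4) and $F<r^*$. Then $W_n(bN,\infty)\to F$ if and only if*

$$b\ge b^*(K):=\max_{F\le r\le r^*}\frac{1-F/r}{L(r)}.$$

*As $K\to0$, $b^*(K)\sim\sigma/(r_0\sqrt{8K})$, where $\sigma^2=q_0(1-q_0)/(1-2p_m)^2$.*

*Proof.* The first claim rearranges (6). By (3), $L(r_0+\delta)\sim\delta^2/(2\sigma^2)$ as $\delta\to0$, while $L$ is bounded below away from $r_0$. Also $F-r_0\sim\sigma\sqrt{2K}$. The function $(\delta-\delta_0)/\delta^2$ has maximum $1/(4\delta_0)$, and taking $\delta_0=F-r_0$ gives the second claim. □

## V. Few Rounds of Audits

We return to general alphabets. Let $\mathcal M_k=[0,\infty)^{\mathcal X}$ for $k\ge2$, and let

$$\mathcal M_1=\{\mu:0\le\mu_x\le V_X(x)/K\text{ for all }x\}.$$

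The constraint for $k=1$ reflects the finite length of a record. For $F<r\le r^*$ and $F\le v\le r^*$, define

$$c(r)=\min\big\{|\mu|:\mu\in\mathcal M_k,\ \langle\mu,d(\pi)\rangle\ge1\text{ whenever }r(\pi)\ge r\big\},$$

$$B(v)=v\int_v^{r^*}\frac{c(r)}{r^2}\,dr=\int_{v/r^*}^1c(v/u)\,du.$$

The vector $V_X/K$ is feasible, so $0<c\le1/K$. Since $c$ is nonincreasing, $B$ is continuous and strictly decreasing, with $B(r^*)=0$.

For $k\ge2$, the minimax theorem [16] gives $1/c(r)=\min_{r(\pi)\ge r}\max_xd_x(\pi)$. In the coin guessing game, $1/c(r)=d_2(q(r)\|q_0)$ for every $k$.

**Theorem 3.** *Assume (A1)–(A3). Let $k=1$, or let $k\ge2$ be fixed or vary with $n$ so that $\ell_k\to\infty$. For every $b>0$,*

$$\lim_{n\to\infty}W_n(bN\ell_k,k)=\min\{v\in[F,r^*]:B(v)\le b\}.$$

*Proof.* See Appendix J. □

**Corollary 2.** *If $\log^*N-k\to\infty$, then $W_n(bN,k)\to r^*$ for every fixed $b$.*

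*Proof.* We may assume $k\ge2$. Since $\ell_k\to\infty$, eventually $bN\le b'N\ell_k$ for each $b'>0$. Apply Theorem 3 and let $b'\downarrow0$. □

For a numerical illustration, take the coin guessing game with $p_c=0.1$, $p_r=0.2$, $p_m=0$ and $K=d_2(0.85\|0.8)$, so that $F=0.85$. Then $B(F)\approx3.3$, and the asymptotic cost of attaining $F$ is as follows. The last row uses (3).

| Monitor | Average audits per player |
|---|---|
| Rule of [1] | $n$ |
| Optimal, one round | $\approx0.027\,n$ |
| Optimal, two rounds | $\approx3.3\log n$ |
| Optimal, three rounds | $\approx3.3\log\log n$ |
| Optimal, unlimited rounds | $b^*(K)\in(1.5,\,1.7)$ |

## VI. Conclusion

Under (A1)–(A3), the value found in [1] can be attained with a bounded average number of audits per player. We determined the exact trade-off between budget and reward for few rounds in general, and for unlimited rounds in the coin guessing game under (4).

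Two cases with unlimited rounds remain open. When (4) fails, we prove only the lower bound in (6). For general alphabets, we determine the order of the required budget but not its constant.

## Appendix

### A. Proof of Proposition 1

Condition on $H$ and on the cheater's sequences $\underline Z,\underline Y$. The pairs $(X_t,\tilde Y_t)$ are then independent, with laws $V_{X|Z}(\cdot|Z_t)V_{\tilde Y|Y}(\cdot|Y_t)$. So the joint type of $(\underline X,\underline Z,\underline Y,\underline{\tilde Y})$ is at mean squared distance $O(1/n)$ from

$$\hat P_Z(z)\,\hat\pi(y|z)\,V_{X|Z}(x|z)\,V_{\tilde Y|Y}(\tilde y|y),$$

where $\hat P_Z$ is the type of $\underline Z$. Unconditionally, $\hat P_Z$ is at mean squared distance $O(1/n)$ from $V_Z$. The constants do not depend on the policy. Chebyshev's inequality and (A2) finish the proof.

### B. Proof of Proposition 2

By the method of types, a regular player is flagged with probability at most $\prod_x(\nu_x+1)^{|\tilde{\mathcal Y}|}e^{-(1+\eta)\lambda}$. This gives part 1.

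In part 2, typicality and $\ell_1=nK+o(1)$ give $\nu_x\ge(1-o(1))\mu_x\lambda$. Each $D(\cdot\|P_x)$ is uniformly continuous by (A2). Hence there is $\gamma>0$ such that, for large $n$, the cheater is flagged whenever $\|E_x-\hat Q_x\|_1\le\gamma$ for all $x$. Each coordinate of $E_x$ is an unbiased estimate of that of $\hat Q_x$, with variance at most $1/\nu_x$. Apply Chebyshev's inequality.

### C. Proof of Proposition 3

Index the steps by $j=h,\dots,1$. Step $j$ costs $O(\ell_j)$ per remaining player. Since $\ell_{j-1}=e^{\ell_j}$, for fixed $a>0$ and large $\ell_h$ we have

$$\sum_{j=1}^h\ell_j^{-a}\le2\ell_h^{-a}.\tag{7}$$

Imagine every test performed on every player. A regular player who reaches step $j<h$ was flagged by test $j+1$. By Proposition 2, that event has probability at most $\ell_j^{-3/2}$. No independence between tests is needed here. The expected cost of step $j$ is therefore

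$$O\big(\ell_j(N\ell_j^{-3/2}+1)\big)=O(N\ell_j^{-1/2}),$$

and (7) gives part 1.

By compactness, $r(\hat\pi)\ge F+\delta$ implies $D(\hat\pi)\ge K+\gamma$ for some $\gamma=\gamma(\delta)>0$. In particular $\langle3V_X/K,d(\hat\pi)\rangle\ge3$. By Proposition 2 and (7), all the tests flag the cheater except with probability $O(1/\ell_h)$.

In the last step, the cheater's statistic exceeds $n(K+\gamma/2)$ for large $n$. The probability that some regular player's statistic does so is at most $Nn^{O(1)}e^{-n(K+\gamma/2)}=o(1)$.

### D. Proof of Proposition 4

Let $\mathbb P_0$ be the law of the run when all players are regular. On the transcript of the first $j$ rounds, the law given $H=i$ has density $e^{\Lambda_j}$ relative to $\mathbb P_0$, with $\Lambda_j$ computed for player $i$.

Suppose events $A_i$ are determined by this transcript, and at most $J$ of them occur together. Changing measure gives

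$$\Pr(A_H,\ \Lambda_j\le a)\le\frac{e^a}N\sum_i\mathbb P_0(A_i)\le\frac{e^aJ}N.\tag{8}$$

Set $a_j=(1-\eta)\ell_{k+1-j}$. If $\Lambda_{j+1}>a_{j+1}$, the cheater receives more than $a_{j+1}/\kappa$ audits in the first $j+1$ rounds. Whether a player receives that many is determined after round $j$, and at most $\kappa T/a_{j+1}$ players do. So (8) gives

$$\Pr(\Lambda_j\le a_j,\ \Lambda_{j+1}>a_{j+1})\le\frac{\kappa T}{(1-\eta)N}\,\ell_{k-j}^{-\eta}.$$

It also gives $\Pr(\hat H=H,\ \Lambda_k\le a_k)\le N^{-\eta}$. Adding these bounds to $\Pr(\Lambda_1>a_1)$ proves the claim.

### E. Proof of Theorem 1

*Part 1.* It suffices to consider a monitor that reads everything in one round. If $D(\pi)<(1-\eta)K$, Proposition 4 and the law of large numbers give $\Pr(\hat H=H)\to0$. By (A3) and convexity, policies with $D(\pi)<K$ have rewards arbitrarily close to $F$.

*Part 2.* Take $C,\lambda_0$ from Proposition 3. Choose $\lambda\ge\lambda_0$ with $C/\lambda+C\lambda^{-1/2}<F/r^*$. Let $h$ be the largest index with $\ell_h\ge\lambda$. Then $\ell_h<e^\lambda$ and $h\le\log^*N$.

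Run the cascade on all players, with budget $(Ce^\lambda+1)N$. By Markov's inequality, it overruns with probability at most $C\lambda^{-1/2}$. For any fixed $\delta>0$ and large $n$, a cheater with $r(\hat\pi)\ge F+\delta$ thus escapes with probability at most $F/r^*$. Hence $\limsup W_n\le F+\delta$. The budget does not depend on $\delta$, so we may let $\delta\downarrow0$.

*Part 3.* Until the cheater is audited, the run can be coupled to coincide with the run under $\mathbb P_0$. That run audits or accuses at most $T+1$ players and is independent of $H$. Hence $\Pr(\hat H=H)\le(T+1)/N$, and the greedy policy earns $r^*-o(1)$. Finally, $W_n\le r^*$ always holds, because $R\ge0$ and $X_t-Z_t[H]-Y_t[H]$ is a Markov chain under every policy.

### F. Proof of Proposition 5

Under $\mathbb P_q$ we have $\Gamma_m\to\infty$ almost surely. Let $G=\inf_{m\ge1}\log\Gamma_m$. Then

$$G=\log\Gamma_1+\min\{0,G'\},\tag{9}$$

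where $G'$ has the law of $G$ and is independent of $\Gamma_1$. Define

$$\varphi(y)=\mathbb E_q\big(y-\max\{1,e^{-G}\}\big)^+,\qquad \tilde L=\mathbb E_q(1-e^{-G})^+.$$

Then $0\le\varphi(y)\le y$, $\varphi$ vanishes on $(0,1]$, and $\varphi(y)/y\to1$. A change of measure and (9) give

$$\mathbb E_{q_0}\varphi(y\Gamma_1)=\mathbb E_q\big[\varphi(y\Gamma_1)/\Gamma_1\big]=\mathbb E_q(y-e^{-G})^+\le\varphi(y)+\tilde L,\tag{10}$$

with equality when $y\ge1$.

Let $\tau=\tau_s^\pm$. Summing (10) up to time $\tau\wedge m$ yields

$$\mathbb E_q\big[\varphi(\Gamma_m)/\Gamma_m;\ \tau>m\big]\le\mathbb E_{q_0}\varphi(\Gamma_{\tau\wedge m})\le\tilde L\,\mathbb E_{q_0}(\tau\wedge m).$$

If $s=s(r)$, then $\Gamma_j\ge1$ for $j<\tau$ and $\Gamma_\tau\le1$, so both inequalities are equalities. Letting $m\to\infty$ gives $g_s^\pm(q)\le\tilde Lt_s^\pm$, with equality at $s=s(r)$.

At that slope, $\mathbb P_q(S_m<sm)+\mathbb P_{q_0}(S_m\ge sm)$ is the inner sum in (1). So (2) shows that $\tilde L=L(r)$. This proves parts 1 and 2.

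Since $1/\Gamma_m$ is a nonnegative $\mathbb P_q$-martingale of mean one, $\mathbb P_q(G<-a)\le e^{-a}$. Also $G\le\log(q/q_0)$, so $G$ is integrable. Taking expectations in (9) gives $\mathbb E_qG^+=d_2(q\|q_0)$. On $[0,\log(q/q_0)]$, the function $1-e^{-x}$ lies between its chord and $x$. This proves (3).

### G. Proof of Proposition 6

Convexity is preserved under pointwise limits. By the limits noted after (2), it suffices to treat $g=g_s^-$ with $s=\beta/(\alpha+\beta)$ for positive integers $\alpha,\beta$.

On $(0,s]$ we have $g=0$. By Fatou's lemma in (2), $g(q)\to0$ as $q\downarrow s$. Since $(q-p)g\ge0$, it is enough to prove convexity on $(s,1)$.

Fix $q>s$ and write $\bar q=1-q$. The walk $U_m=(\alpha+\beta)(S_m-sm)$ has steps $+\alpha$ and $-\beta$ and positive drift. Let

$$u(w)=\sum_{m\ge0}\mathbb P_q(U_m=w),\qquad w\in\mathbb Z.$$

The function $u$ is bounded by $u(0)$ and decays exponentially as $w\to-\infty$. For each $w$, $\mathbb P_q(U_m\le w)$ decays exponentially in $m$, locally uniformly in $q$. These facts justify the rearrangements and termwise differentiations below. Primes denote derivatives in $q$.

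*Step 1: crossings.* Let $f(a)$ be the expected number of steps from $(a,\infty)$ to $(-\infty,a]$. Downward and upward crossings alternate, and the walk starts at $0$ and tends to $+\infty$. Therefore

$$f(a)=\bar q\sum_{w=a+1}^{a+\beta}u(w),\qquad f(a)+\mathbb 1\{a\ge0\}=q\sum_{w=a-\alpha+1}^{a}u(w).\tag{11}$$

Put $\zeta=f(-1)$. We claim that

$$f(a)\ge f(a-1)\ \text{ for }a\le-1,\qquad f(a)\le\zeta\ \text{ for }a\ge0.\tag{12}$$

For $a\le-1$, (11) gives $f(a)-f(a-1)=q[u(a)-u(a-\alpha)]$. Now $u(a-\alpha)$ is the sum of $\binom{i+j}{i}q^i\bar q^j$ over $i,j\ge0$ with $(i+1)\alpha-j\beta=a$. Replacing $i$ by $i+1$ sends these terms to distinct terms of $u(a)$, and multiplies each by $q(i+j+1)/(i+1)$. Since $(i+1)\alpha<j\beta$, this factor exceeds $q/s>1$. This proves the first claim.

For $a\ge0$, wait until the walk first reaches some $w>a$. From there the expected number of downward crossings is $f(a-w)\le f(-1)$. This proves the second claim.

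*Step 2: derivatives.* We have

$$\frac{d}{dq}\mathbb P_q(U_m=w)=m\big[\mathbb P_q(U_{m-1}=w-\alpha)-\mathbb P_q(U_{m-1}=w+\beta)\big].\tag{13}$$

Combining (2), (13) and (11) gives

$$\frac{g'}g=\sum_{w=-\alpha}^{\beta-1}u(w)=\frac\zeta q+\frac\zeta{\bar q}=\frac{\zeta}{q\bar q}.$$

Hence $(qg)'=g\,(1+\zeta/\bar q)$, and

$$(qg)''=\frac{g}{q\bar q^2}\big(\zeta+\zeta^2+q\bar q\,\zeta'\big).\tag{14}$$

Let $u_2=u*u$ be the convolution, so that $u_2(w)=\sum_m(m+1)\mathbb P_q(U_m=w)$. By (13) and by conditioning on the first step,

$$u'(w)=u_2(w-\alpha)-u_2(w+\beta),$$

$$u_2(w)=u(w)+q\,u_2(w-\alpha)+\bar q\,u_2(w+\beta).$$

It follows that $(qu)'(w)=u_2(w)-u_2(w+\beta)$. Since $\zeta=\sum_{w=-\alpha}^{-1}qu(w)$, both identities in (11) now give

$$\begin{aligned}
-q\bar q\,\zeta'&=\sum_{a\in\mathbb Z}\bar q\,[u(a+\beta)-u(a)]\cdot q\sum_{w=-\alpha}^{-1}u(w-a)\\
&=\sum_{a\in\mathbb Z}[f(a)-f(a-1)]\,\big[f(-1-a)+\mathbb 1\{a\le-1\}\big].
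\end{aligned}\tag{15}$$

*Step 3: reflection.* The indicator in (15) contributes $\zeta$. Let

$$\Sigma=\sum_{a\le-1}[f(a)-f(a-1)]\,f(-1-a).$$

By (12), $\Sigma\le\zeta^2$. Summation by parts shows that the terms of (15) with $a\ge0$ add up to

$$\sum_{a\ge0}f(a)\,[f(-1-a)-f(-2-a)]-f(-1)^2=\Sigma-\zeta^2.$$

Therefore

$$-q\bar q\,\zeta'=\zeta+2\Sigma-\zeta^2\le\zeta+\zeta^2,$$

and (14) gives $(qg)''\ge0$. Finally,

$$\big((q-p)g\big)''=(1-p/q)(qg)''+(2p/q)\,g'\ge0.$$

*The last assertion.* Let $s$ be arbitrary. By time reversal, $\mathbb P_q(\tau_s^+>j)$ is the probability that the walk $S_i-si$ reaches a strict new maximum at time $j$. Each new maximum exceeds the previous one by at most $1-s$. Hence

$$(1-s)\sum_{j=1}^m\mathbb P_q(\tau_s^+>j)\ge\mathbb E_q(S_m-sm)=m(q-s).$$

Divide by $m$, let $m\to\infty$, and use $g_s^-\ge g_s^+$.

### H. Proof of Proposition 7

For $s\in(q_0,1)$ and $r\in(0,1)$, define

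$$A_s^\pm(r)=r\big(1-b\,g_s^\pm(q(r))/t_s^\pm\big).$$

By Proposition 6 with $p=p_m$, these functions are concave. By Proposition 5, $A_s^\pm(r)\ge r(1-bL(r))$ on $(r_0,r^*]$, with equality when $s=s(r)$.

The series in (1) converges locally uniformly on $(r_0,r^*]$, and $L(r)=O((r-r_0)^2)$ by (3). So $L$ is continuous, and $v$ is attained at some $r^\circ>r_0$. Take $s=s(r^\circ)$. Then $A_s^\pm(r^\circ)=v$.

For $r_0<r<r^\circ$, the concave function $A^-_{s(r)}$ is at most $v$ at $r$ and at least $v$ at $r^\circ$. It is therefore at most $v$ on $(0,r]$. Letting $r\uparrow r^\circ$ gives $A_s^-\le v$ on $(0,r^\circ]$. If $r^\circ=r^*$, set $\vartheta=0$.

If $r^\circ<r^*$, the same argument with $r\downarrow r^\circ$ gives $A_s^+\le v$ on $[r^\circ,1)$. At $r^\circ$, then, $A_s^-$ has a nonnegative supergradient and $A_s^+$ has a nonpositive one. Choose $\vartheta\in[0,1]$ so that $\vartheta A_s^++(1-\vartheta)A_s^-$ has supergradient zero there.

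In both cases $\vartheta A_s^++(1-\vartheta)A_s^-\le v$ on $(0,r^*]$, with equality at $r^\circ$. Put

$$\omega^+=\vartheta b/t_s^+,\qquad\omega^-=(1-\vartheta)b/t_s^-.$$

This gives (5) and the budget identity.

It remains to bound $\omega^++\omega^-$. Let $q^\circ=q(r^\circ)$, and define $r_s\in(r_0,r^\circ)$ by $q(r_s)=s$. Since $g_s^\pm(s)=0$, (5) gives $r_s\le v$. Equality in (5) at $r^\circ$ and the last assertion of Proposition 6 give

$$(\omega^++\omega^-)\frac{q^\circ-s}{1-s}\le1-\frac v{r^\circ}\le1-\frac{r_s}{r^\circ}=\frac{q^\circ-s}{q^\circ-p_m}.$$

Hence, by (4),

$$\omega^++\omega^-\le\frac{1-s}{q^\circ-p_m}\le\frac{1-q_0}{q_0-p_m}\le1.$$

### I. Proof of Theorem 2

*Lower bound.* The bound $F$ is part 1 of Theorem 1, and $F\ge r_0$. Fix $r\in(r_0,r^*]$. Let the cheater flip its observations independently so that its accuracy is $r$. Given $\underline X$ and $H$, the indicators $\mathbb 1\{\tilde Y_t[i]=X_t\}$ are independent. Their mean is $q(r)$ for $i=H$ and $q_0$ otherwise.

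Run any monitor under $\mathbb P_0$, one audit at a time. Let $T_i$ be the number of distinct audited entries of player $i$, and let $\Gamma[i]$ be their likelihood ratio. Each new indicator is independent of the past. So part 1 of Proposition 5 gives $\mathbb E_0\varphi(\Gamma[i])\le L(r)\,\mathbb E_0T_i$.

For $\varepsilon>0$, choose $C_\varepsilon$ with $y\le C_\varepsilon+(1+\varepsilon)\varphi(y)$ for all $y>0$. Since $\sum_iT_i\le bN$,

$$\Pr(\hat H=H)=\frac1N\sum_i\mathbb E_0\big[\Gamma[i];\ \hat H=i\big]\le\frac{C_\varepsilon}N+(1+\varepsilon)\,bL(r).$$

Thus $\liminf W_n\ge r(1-bL(r))$. Condition (4) was not used.

*Upper bound.* Take $v,s,\omega^\pm$ from Proposition 7, and fix $\varepsilon\in(0,1)$. The monitor uses two constants $\lambda\ge\lambda_0$ and $m_0$, chosen below.

1. Independently assign each player the rule $\tau_s^\pm$ with probability $(1-\varepsilon)\omega^\pm$. Ignore the unassigned players.
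2. Audit each assigned player at independent uniform positions, counting agreements with the state. Dismiss the player when its rule stops. Put it on the shortlist $\mathcal S$ if the rule has not stopped after $m_0$ audits.
3. Run the cascade on $\mathcal S$, with the largest depth $h$ such that $\ell_h\ge\lambda$.

A player's positions repeat with probability at most $m_0^2/n$. So a regular player's answers are within $o(1)$ in total variation of i.i.d. Bernoulli$(q_0)$. The costs in step 2 are independent and bounded, with mean at most $(1-\varepsilon)b+o(1)$ for regular players. Their total is at most $(1-\varepsilon/2)bN$ with probability $1-o(1)$.

By Proposition 3 and $\tau_s^+\le\tau_s^-$, the expected cost of step 3 is at most

$$N\big(Ce^\lambda\,\mathbb P_{q_0}(\tau_s^->m_0)+C\lambda^{-1/2}+o(1)\big).$$

Choose $\lambda$, and then $m_0$, so that $C/\lambda\le\varepsilon$ and this cost is eventually at most $\varepsilon^2bN$. By Markov's inequality, the budget is overrun with probability at most $2\varepsilon+o(1)$.

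Let $r=r(\hat\pi)$. Given a typical realization, the cheater's answers in step 2 are i.i.d. with mean $q(r)+o(1)$, whatever its policy. As $m_0$ is fixed, it is shortlisted with probability at least

$$\omega^+g_s^+(q(r))+\omega^-g_s^-(q(r))-\varepsilon-o(1).$$

If $r\ge F+\varepsilon$, the probability that it is shortlisted but missed by the cascade is at most $\varepsilon+o(1)$. By (5), its conditional payoff is then at most $v+4\varepsilon+o(1)$. If $r<F+\varepsilon$, its payoff is at most $F+\varepsilon+o(1)$. Let $\varepsilon\downarrow0$.

### J. Proof of Theorem 3

Let $v^\circ$ denote the claimed limit.

*Upper bound.* We may assume $v^\circ<r^*$. Fix $v\in(v^\circ,r^*)$, so that $v>F$ and $B(v)<b$. Since $c$ is monotone, there is a grid $v=\rho_0<\dots<\rho_J=r^*$ with

$$\sum_{j=0}^{J-1}\omega_j\,c(\rho_j)<b,\qquad\text{where }\ \omega_j=\frac v{\rho_j}-\frac v{\rho_{j+1}}.$$

Take a minimizer in the definition of $c(\rho_j)$, and form its convex combination with $V_X/K$, giving the latter a small positive weight. Call the result $\mu^j\in\mathcal M_k$. For a small enough weight, $\sum_j\omega_j|\mu^j|<b$. Since $\min_{r(\pi)\ge v}D(\pi)>K$, there is $\eta>0$ such that

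$$\langle\mu^j,d(\pi)\rangle\ge1+2\eta\quad\text{whenever }r(\pi)\ge\rho_j.$$

In the first round, independently give each player the test $(\mu^j,\ell_k,\eta)$ with probability $\omega_j$, and no test otherwise. For some $b'<b$, this costs at most $b'N\ell_k$ with probability $1-o(1)$. By Proposition 2, a cheater with $r=r(\hat\pi)>v$ is flagged with probability at least

$$\sum_{j<J:\ \rho_j\le r}\omega_j-o(1)\ge1-\frac vr-o(1).$$

The expected number of flagged regular players is at most $N\ell_{k-1}^{-1-\eta/2}$. If $k=1$, this is $o(1)$, and the monitor accuses a flagged player. If $k\ge2$, it runs the cascade of depth $k-1$ on the flagged players. By Proposition 3, this has expected cost $o(N)$ and loses the cheater with probability $o(1)$.

In both cases the payoff is at most $v+o(1)$. The same is trivially true if $r(\hat\pi)\le v$. Let $v\downarrow v^\circ$.

*Lower bound.* By Theorem 1 we may assume $v^\circ>F$. Fix $v\in(F,v^\circ)$, so that $B(v)>b$. Choose a grid $v=\rho_0<\dots<\rho_J=r^*$ and $\varepsilon\in(0,1)$ such that, with $c_j=c(\rho_j)$ and $c_{J+1}=0$,

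$$\frac b{1-\varepsilon}\le\sum_{j=1}^Jc_j\Big(\frac v{\rho_{j-1}}-\frac v{\rho_j}\Big)=c_1-vA,\qquad A=\sum_{j=1}^J\frac{c_j-c_{j+1}}{\rho_j}.\tag{16}$$

Let $\mathcal C_j=\{\mu\in\mathcal M_k:|\mu|\le(1-\varepsilon)c_j\}$. By the definition of $c_j$ and compactness,

$$\max_{\mu\in\mathcal C_j}\ \min_{r(\pi)\ge\rho_j}\langle\mu,d(\pi)\rangle<1.$$

The objective is continuous, linear in $\mu$ and convex in $\pi$, and both sets are compact and convex. So the maximum and minimum can be exchanged [16]. We obtain $\eta>0$ and policies $\pi_j$ with $r(\pi_j)\ge\rho_j$ and $\langle\mu,d(\pi_j)\rangle\le1-2\eta$ for all $\mu\in\mathcal C_j$.

The cheater draws $j\in\{1,\dots,J\}$ with probability $(c_j-c_{j+1})/(A\rho_j)$ and plays $\pi_j$ throughout.

Fix a monitor. Let $\nu_x$ be the number of distinct entries of the cheater with state $x$ that are audited in the first round. These audits are chosen without seeing any record. Hence $\nu$ is independent of $j$, and $\mathbb E|\nu|\le b\ell_k$.

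Suppose $|\nu|\le(1-\varepsilon)c_j\ell_k$. If $k\ge2$, then $\nu/\ell_k\in\mathcal C_j$. If $k=1$, then $\nu_x\le n_x$, so $\nu/\ell_1$ is within $o(1)$ of $\mathcal C_j$ outside a set of states of probability $o(1)$.

Given $j$, $H$, $\underline X$ and the monitor's randomness, $\Lambda_1$ is then a sum of independent bounded terms. Its mean is at most $(1-2\eta+o(1))\ell_k$ and its variance is $O(\ell_k)$. So it exceeds $(1-\eta)\ell_k$ with probability $o(1)$.

By (7), the other terms in Proposition 4 total $O(\ell_ke^{-\eta\ell_k})+N^{-\eta}=o(1)$. Therefore

$$\Pr(\hat H=H\mid j)\le\Pr\big(|\nu|>(1-\varepsilon)c_j\ell_k\big)+o(1).$$

The cheater's payoff is at least

$$\frac1A\Big(c_1-\mathbb E\sum_{j=1}^J(c_j-c_{j+1})\,\mathbb 1\Big\{c_j<\frac{|\nu|}{(1-\varepsilon)\ell_k}\Big\}\Big)-o(1).$$

The inner sum telescopes and is at most $|\nu|/((1-\varepsilon)\ell_k)$. Its expectation is thus at most $b/(1-\varepsilon)$. By (16), the payoff is at least $v-o(1)$, uniformly over monitors. Letting $v\uparrow v^\circ$ completes the proof.
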